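# Implicit Functions for Directionally Differentiable Lipschitz Constraints Under a Relative Mangasarian–Fromovitz Condition, and the Hopf Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo and Facchinei verify the regularity assumption of their exact barrier methods by a Mangasarian–Fromovitz condition that involves only limits of generalized Jacobians at infeasible points. We ask how much of the implicit function theorem survives under this condition. Consider $p$ Lipschitz equations $h(x)=0$ in $n\ge p$ unknowns, together with Lipschitz inequalities, near a boundary point of the feasible set where the condition holds. Suppose first that $h$ is directionally differentiable. We prove that the system with $h(x)=v$ has a local solution depending continuously on $v$, unless $p\in\{1,2,3,5,9\}$ and $n\ge 2p-2$. We also prove that the feasible set has dimension $n-p$, and is a Lipschitz manifold on a dense open subset, unless $p\in\{1,3,5,9\}$ and $n\ge 2p-2$. All these exceptions occur. For $p\ge2$ and without any differentiability, we show that the system remains solvable under all small continuous perturbations, and that the feasible set has dimension at least $n-p$ for even $p$ and at least $n-2p+2$ for odd $p$.

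**Key Words.** Nonsmooth optimization, Constraint qualifications, Relative generalized Jacobian, Implicit functions, Hopf invariant.

**AMS Classification.** 90C31, 49J52, 26B10, 55Q25.

## 1. Introduction

For smooth programs, the Mangasarian–Fromovitz condition [13] has two kinds of consequences. It makes penalty functions exact, and it allows the equality constraints to be solved by the implicit function theorem. In particular, each equation removes one degree of freedom.

For Lipschitz programs, Di Pillo and Facchinei [9] observed that exactness requires information only at infeasible points. Accordingly, their Condition C2, which goes back to Hiriart-Urruty [12], is the Mangasarian–Fromovitz condition written for the generalized Jacobian *relative to the infeasible set*. It implies the regularity condition behind their exact barrier functions for every $l_q$-norm with $1<q<\infty$ [9, Proposition 6]. Since it ignores the Jacobians at feasible points, it is natural to ask whether the second kind of consequence survives.

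The answer depends on the number $p$ of equations in an unexpected way. Let the equality constraints be directionally differentiable, as all semialgebraic, piecewise smooth, and semismooth Lipschitz maps are. Then Condition C2, at a boundary point of the feasible set, guarantees a continuous implicit function in every number of unknowns if and only if

$$p\notin\{1,2,3,5,9\}.$$

It guarantees the dimension $n-p$ if and only if $p\notin\{1,3,5,9\}$. For instance, it allows three equations in four unknowns to have an isolated solution, but never seven equations in more than seven unknowns. For $p\ge2$ the counterexamples are cones over the Hopf fibrations, and Adams' theorem [1] is what excludes other values of $p$.

The closest results in optimization require the full generalized Jacobian to have maximal rank. They are the inverse and open mapping theorems of Clarke [7] and Pourciau [14], and the theorem on continuous selections of Arutyunov, Izmailov, and Zhukovskiy [3]. Metric regularity is no substitute for a rank condition in questions of dimension: Csörnyei [8] constructed a Lipschitz, metrically regular map from $\mathbb R^3$ to $\mathbb R^2$ that vanishes on a plane.

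In topology, Hopf cones are known to be exceptional among *isolated* singularities of fibrations (see Timourian [18], Church and Lamotke [6], and Andrica and Funar [2]). In our setting every solution may be singular, and nothing is known in advance about the solution set.

Several ideas in the proofs are borrowed. Lifting of paths with control of length is a basic tool in [4], and Proposition 3 is a local relative of the result of [3]. Proposition 7 is a Baire category version of the principle that tangents at typical points are translation invariant [15]. The end of the proof of Proposition 10 is a form of Browder's theorem on fiberings of spheres [5]. The incompressibility of loop spaces, used in Section 6, is familiar from [19] and from the mapping theorem of rational homotopy theory [11].

Section 2 formulates the problem and the properties of interest. Section 3 discusses the assumptions and gives the counterexamples. Section 4 shows how families of perturbations can be lifted to families of solutions. Section 5 proves the main results. Section 6 treats constraints that are merely Lipschitz, for which our results are partial.

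We use the following notation.

- $\|\cdot\|$ is the euclidean norm, and $B(x;r)$ is the closed ball.
- $v'$ is the transpose of $v$, $v_+$ is its positive part, and $\mathbf 1=(1,\dots,1)'$.
- $\partial$ denotes Clarke's generalized gradient or Jacobian.
- $\partial|_{\mathscr B}G(x)$ is the set of limits of sequences $A_i\in\partial G(x_i)$ with $x_i\to x$ and $x_i\in\mathscr B$.
- $S^k$ is the unit sphere of $\mathbb R^{k+1}$, and $\Omega S^k$ is its loop space.

## 2. Problem Formulation and Basic Definitions

We consider the problem

$$\text{(P)}\qquad \min f(x),\qquad g(x)\le0,\qquad h(x)=0,$$

where $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are locally Lipschitz, $m\ge0$, and $1\le p\le n$. The objective plays no role here. For $w=(u,v)\in\mathbb R^m\times\mathbb R^p$ we put

$$\mathscr F(w):=\{x: g(x)\le u,\ h(x)=v\},\qquad \varphi_w(x):=\|(g(x)-u)_+,\,h(x)-v\|.$$

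The feasible set is $\mathscr F:=\mathscr F(0)$. We fix $\bar x\in\mathscr F$ and let $I_0:=\{i:g_i(\bar x)=0\}$.

**Condition C2** [9]. For every $(\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_p)'\in\partial|_{\mathscr F^c}(g,h)(\bar x)$, the vectors $\zeta_j$ are linearly independent, and there is a $d$ with $\xi_i'd<0$ for $i\in I_0$ and $\zeta_j'd=0$ for all $j$.

We study three properties, all of which hold under the smooth Mangasarian–Fromovitz condition.

**(Q1)** *For some open neighborhood $U$ of $\bar x$, the set $\mathscr F\cap U$ is covered by countably many Lipschitz images of $\mathbb R^{n-p}$, and it has a relatively open dense subset that is a Lipschitz manifold of dimension $n-p$.*

**(Q2)** *There are a constant $C$ and a continuous map $s$, defined near $0\in\mathbb R^p$, such that*

$$h(s(v))=v,\qquad g(s(v))\le0,\qquad \|s(v)-\bar x\|\le C\|v\|.$$

**(Q3)** *There is a constant $C$ such that, for all small $\rho>0$, every continuous pair $(\tilde g,\tilde h)$ within distance $\rho$ of $(g,h)$ on $B(\bar x;C\rho)$ admits a point of that ball with $\tilde g\le0$ and $\tilde h=0$.*

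Under (Q1), both the topological and the Hausdorff dimension of $\mathscr F\cap U$ equal $n-p$.

## 3. Discussion of the Assumptions

**Assumption B1.** *The point $\bar x$ lies on the boundary of $\mathscr F$ and satisfies Condition C2.*

**Assumption B2.** *The map $h$ is directionally differentiable at every point near $\bar x$.*

Interior points are excluded because Condition C2 is vacuous there. Under B2 we write $h_z(d):=h'(z;d)$. The map $h_z$ is Lipschitz and positively homogeneous, and by [17]

$$h(z+d)=h(z)+h_z(d)+o(\|d\|).\tag{1}$$

We first put B1 in a uniform form.

**Proposition 1.** *Under B1 there are an open ball $U$ centered at $\bar x$ and $c>0$ such that*

$$\|\zeta\|\ge c\|(\lambda,\mu)\|\qquad\text{for all }\zeta\in\partial(\lambda'g+\mu'h)(x)\tag{2}$$

*whenever $x\in U\setminus\mathscr F$, $\mu\in\mathbb R^p$, and $\lambda\ge0$ vanishes outside $I_0$. Moreover, $h$ does not vanish identically near $\bar x$.*

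*Proof.* By [7, Theorem 2.6.6], the generalized gradient in (2) consists of the vectors $A'(\lambda,\mu)$ with $A\in\partial(g,h)(x)$. If no $U$ and $c$ existed, compactness would give an element of $\partial|_{\mathscr F^c}(g,h)(\bar x)$ and an admissible $(\lambda,\mu)\ne0$ with $\sum\lambda_i\xi_i+\sum\mu_j\zeta_j=0$. Multiplication by the vector $d$ of Condition C2 gives $\lambda=0$. Linear independence then gives $\mu=0$, a contradiction. The last assertion follows from (2) with $\lambda=0$, because infeasible points accumulate at $\bar x$. □

Inactive inequalities remain strictly satisfied near $\bar x$, even after small perturbations. We therefore delete them and assume $g(\bar x)=0$. When B2 is assumed, we shrink $U$ so that $h$ is directionally differentiable on it. We let $\Lambda\ge1$ be a Lipschitz constant of $(g,h)$ on $U$, and we put

$$K:=2/c,\qquad k:=p-1,$$

$$\mathscr S:=\{x\in U:h(x)=0\},\qquad \mathscr W:=U\setminus\mathscr S,\qquad \mathscr X:=\mathscr S\cap\operatorname{cl}\mathscr W.$$

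By Proposition 1, $\bar x\in\mathscr X$.

The next proposition gives the counterexamples.

**Proposition 2.** *Let $p\in\{1,2,3,5,9\}$ and $n\ge\max(p,2p-2)$. There is a semialgebraic problem with $m=0$ that satisfies B1 and B2 at $0$ and violates (Q2). If $p\ne2$, it also violates (Q1).*

*Proof.* For $p=1$ take $h(x)=(x_1)_+$. The only relative gradient is $(1,0,\dots,0)'$. The feasible set is a half-space, and $h(x)=v$ has no solution for $v<0$.

For $p=k+1$ with $k\in\{1,2,4,8\}$, identify $\mathbb R^k$ with the reals, the complex numbers, the quaternions, or the octonions. Write $x=(y,\tilde x)$ with $y=(a,b)\in\mathbb R^k\times\mathbb R^k$, and put

$$h(x):=\frac{(2a\bar b,\ \|a\|^2-\|b\|^2)}{\|y\|},$$

with $h(x):=0$ if $y=0$. Then $h(x)=\|y\|\,\eta(y/\|y\|)$, where $\eta:S^{2k-1}\to S^k$ is the Hopf fibration. Thus $h$ is Lipschitz and directionally differentiable, and $\mathscr F=\{y=0\}$ has dimension $n-2p+2$.

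For $y\neq0$ the Jacobian is surjective, because $\eta$ is a submersion, and it depends only on $y/\|y\|$. These Jacobians therefore form a compact set, and Condition C2 holds.

A map as in (Q2) would give a continuous section of $\eta$. This is impossible, since $\eta$ has degree $\pm2$ for $k=1$ and $H_k(S^{2k-1})=0$ for $k>1$. □

**Remark 1.** The words "open dense subset" cannot be removed from (Q1). The map $h(z)=z_1z_2/\|z\|$ from $\mathbb C^2$ to $\mathbb C$ is positively homogeneous and is a submersion off the origin. Hence it satisfies B1 and B2 at $0$. Its zero set consists of two planes meeting at a point.

## 4. Lifting of Perturbations

From now on, unless otherwise stated, B1 holds and $p\ge2$. Propositions 3–5 use (2) only at points of $\mathscr W$. They therefore apply also to the system obtained by omitting the inequalities, and this is the case meant whenever only $v$ is prescribed.

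**Proposition 3.** *On the set of pairs $(x,w)$ with $\varphi_w(x)<\|v\|$ and $B(x;K\varphi_w(x))\subset U$, there is a continuous map $R$ such that*

$$R(x,w)\in\mathscr F(w),\qquad \|R(x,w)-x\|\le K\varphi_w(x).$$

*Proof.* Let $\mathscr O$ be the open set of pairs with $x\in U$ and $0<\varphi_w(x)<\|v\|$. On $\mathscr O$ we have $h(x)\ne0$. By [7, Theorem 2.6.6],

$$\partial\varphi_w(x)=\{A'\nu:A\in\partial(g,h)(x)\},\qquad \nu:=\frac{((g(x)-u)_+,\ h(x)-v)}{\varphi_w(x)}.$$

By (2), this compact convex set has distance at least $c$ from $0$. So there is a unit vector $d$ with $\nu'Ad\le-c$ for all such $A$. Since $\nu$ is continuous and $\partial(g,h)$ is upper semicontinuous, the same $d$ satisfies $\nu'Ad\le-c/2$ at all nearby pairs. A partition of unity now gives a smooth field $d(x,w)$ on $\mathscr O$ with $\|d\|\le1$, along which the Clarke directional derivative of $\varphi_w$ is at most $-c/2$.

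Let $(x,w)$ be as in the statement. If $\varphi_w(x)=0$, put $R(x,w):=x$. Otherwise follow the field from $x$, with $w$ fixed. Since $\varphi_w$ decreases at rate at least $c/2$, the maximal trajectory in $\mathscr O$ has duration and length at most $K\varphi_w(x)$. It therefore converges to a point $R(x,w)\in U$. By maximality, $\varphi_w$ vanishes there.

At pairs with $\varphi_w(x)=0$, continuity follows from the length estimate. At any other pair, given $\varepsilon>0$, choose a time at which $\varphi_w<\varepsilon$ on the trajectory. At that time, trajectories with nearby data are within $\varepsilon$ of the given one and also have residual less than $\varepsilon$. Their remaining lengths are at most $K\varepsilon$, which proves continuity. □

**Proposition 4.** *Let $T$ be a topological space. Let $x:T\to U$ and $w=(u,v):T\times[0,1]\to\mathbb R^{m+p}$ be continuous, with $x(t)\in\mathscr F(w(t,0))$. Suppose that a subdivision $0=\theta_0<\dots<\theta_M=1$ satisfies*

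$$\|w(t,\theta)-w(t,\theta_i)\|<\|v(t,\theta)\|\qquad\text{for }t\in T,\ \theta\in[\theta_i,\theta_{i+1}].\tag{3}$$

*Put $\ell(t):=\sum_i\max_{\theta\in[\theta_i,\theta_{i+1}]}\|w(t,\theta)-w(t,\theta_i)\|$, and suppose that $B(x(t);K\ell(t))\subset U$. Then there is a continuous map $X$ with*

$$X(t,0)=x(t),\qquad X(t,\theta)\in\mathscr F(w(t,\theta)),\qquad \|X(t,\theta)-x(t)\|\le K\ell(t).$$

*Proof.* If $x\in\mathscr F(\tilde w)$, then $\varphi_w(x)\le\|w-\tilde w\|$. We can therefore define $X(t,\theta):=R(X(t,\theta_i),w(t,\theta))$ successively on the intervals $[\theta_i,\theta_{i+1}]$. □

We call $X$ a *lift* of $w$. If $T$ is compact and $v$ never vanishes, a subdivision satisfying (3) exists. In all cases, $\ell(t)$ is at most the length of the path $w(t,\cdot)$.

**Proposition 5.** *If $x\in\operatorname{cl}\mathscr W$ and $B(x;K\varphi_w(x))\subset U$, then this ball contains a point of $\mathscr F(w)\cap\operatorname{cl}\mathscr W$.*

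*Proof.* Take $x_i\to x$ in $\mathscr W$. Since $p\ge2$, there are $v_i\to v$ such that the segment from $h(x_i)$ to $v_i$ avoids $0$. The segment from $(\max(g(x_i),u),h(x_i))$ to $(u,v_i)$ has length $\varphi_{(u,v_i)}(x_i)$. Lift it starting from $x_i$, and take a limit point of the endpoints. □

We next record the topological consequence of lifting. Let $Y\subset\mathbb R^n$ be open, let $\psi:Y\to S^k$ be continuous, and fix $o\in S^k$. The *homotopy fiber* of $\psi$ is

$$\Phi:=\{(y,\gamma): y\in Y,\ \gamma\text{ is a path in }S^k\text{ from }\psi(y)\text{ to }o\}.$$

Its projection to $Y$ is a fibration with fiber $\Omega S^k$.

**Proposition 6.** *Let $t\mapsto(y(t),\gamma_t)$ be a continuous map from a compact polyhedron $T$ to $\Phi$. Suppose that $y$ extends to a homotopy $y(t,\theta)$ in $Y$, with $y(t,0)=y(t)$, such that $\psi(y(t,\theta))\ne-\gamma_t(\theta)$ for all $t,\theta$. Then the map is zero on homology in degrees $j\ge n$.*

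*Proof.* Let $\Phi^+$ be the set of pairs $(y,\gamma)$ with $\gamma(1)=o$ and $\gamma(0)\ne-\psi(y)$. Prefixing the shortest arc from $\psi(y)$ to $\gamma(0)$ defines a map $\Phi^+\to\Phi$ whose restriction to $\Phi$ is homotopic to the identity. So it suffices to prove the assertion in $\Phi^+$.

There, the pairs $(y(t,\theta),\gamma_t|_{[\theta,1]})$, with the paths reparametrized on $[0,1]$, deform the given map to one with constant paths. The latter factors through $\{y\in Y:\psi(y)\ne-o\}$. This is an open subset of $\mathbb R^n$, so it has no homology in degrees $j\ge n$. □

We shall use the following classical facts, in which $a,k\ge2$.

**(T1)** [20] The Pontryagin ring $H_*(\Omega S^k;\mathbb Z)$ is $\mathbb Z[\xi]$, with $\xi$ of degree $k-1$. For $\psi:S^a\to S^k$, let $\beta\in H_{a-1}(\Omega S^k;\mathbb Z)$ be the Hurewicz image of its adjoint. If $a=k$, then $\beta$ is $\pm\xi$ times the degree of $\psi$. If $a=2k-1$, then $\beta$ is $\pm\xi^2$ times the Hopf invariant of $\psi$. In the Wang sequence of $\Omega S^k\to\Phi\to S^a$, the Wang homomorphism is multiplication by $\pm\beta$. Hence $\mathbb Z[\xi]/(\beta)$ injects into $H_*(\Phi;\mathbb Z)$.

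**(T2)** [16] The group $\pi_a(S^k)$ is finite unless $a=k$, or $k$ is even and $a=2k-1$.

**(T3)** [1] A map $S^{2k-1}\to S^k$ of Hopf invariant $\pm1$ exists only for $k=2,4,8$.

## 5. Dimension of the Feasible Set and Implicit Functions

In this section B2 is assumed as well. For $z\in\mathscr S$ put

$$L_z:=\{e\in\mathbb R^n:h_z(e+d)=h_z(d)\text{ for all }d\}.$$

This set is an additive group invariant under positive dilations, so it is a linear subspace.

**Proposition 7.** *Every nonempty relatively closed set $\mathscr A\subset\mathscr S$ has a dense subset $\mathscr A^*$ with the following property. If $z\in\mathscr A^*$, and $z_i\ne\tilde z_i$ tend to $z$ in $\mathscr A$, then all limit points of $(\tilde z_i-z_i)/\|\tilde z_i-z_i\|$ lie in $L_z$. In particular, near $z$ the set $\mathscr A$ lies on the graph of a Lipschitz map from $L_z$ to $L_z^\perp$.*

*Proof.* For $y\in\mathscr A$ and $t>0$, let $D_t(y)$ be the map $d\mapsto h(y+td)/t$ on $B(0;1)$, with the uniform norm. It depends continuously on $y$, and by (1) it tends to $h_y$ as $t\downarrow0$. For $\varepsilon>0$, the relatively closed sets

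$$\mathscr A_{\varepsilon,j}:=\{y\in\mathscr A:\|D_t(y)-D_\tau(y)\|\le\varepsilon\text{ for all }t,\tau\in(0,1/j]\}$$

cover $\mathscr A$. By Baire's theorem, the union over $j$ of their relative interiors is dense. So is the intersection $\mathscr A^*$ of these unions over $\varepsilon=1,\frac12,\frac13,\dots$.

Let $z\in\mathscr A^*$ be interior to $\mathscr A_{\varepsilon,j}$. For $y\in\mathscr A$ near $z$ and $t\le1/j$, comparison with $D_{1/j}(y)$ and $D_{1/j}(z)$ gives $\|D_t(y)-h_z\|\le3\varepsilon$. Thus

$$h(y+d)=h_z(d)+o(\|d\|)\qquad\text{as }y\to z\text{ in }\mathscr A\text{ and }d\to0.\tag{4}$$

Now write $\tilde z_i=z_i+t_ie_i$ with $\|e_i\|=1$, and suppose that $e_i\to e$. Applying (4) with $y=\tilde z_i$ and then with $y=z_i$, we obtain

$$h_z(d)=\lim h(\tilde z_i+t_id)/t_i=h_z(e+d).$$

Hence $e\in L_z$. It follows that, near $z$, the $L_z^\perp$-component of every chord of $\mathscr A$ is no longer than its $L_z$-component. This gives the last assertion. □

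**Proposition 8.** *We have $\mathscr S=\mathscr X$ and $\operatorname{codim}L_z\ge p$ for all $z\in\mathscr S$. Moreover, $\mathscr S$ is covered by countably many Lipschitz images of $\mathbb R^{n-p}$.*

*Proof.* Let $z\in\mathscr X$ and $v\in\mathbb R^p$. For small $t>0$, Proposition 5 gives $d_t$ with $h(z+td_t)=tv$ and $\|d_t\|\le K\|v\|$. By (1), $h_z$ is therefore onto $\mathbb R^p$. It is Lipschitz and factors through $L_z^\perp$, so $\operatorname{codim}L_z\ge p$.

Call a set *thin* if countably many Lipschitz images of $\mathbb R^{n-p}$ cover it. Let $\mathscr A$ be the set of points of $\mathscr X$ that have no thin relative neighborhood in $\mathscr X$. It is relatively closed, and $\mathscr X\setminus\mathscr A$ is thin by Lindelöf's theorem. If $\mathscr A$ were nonempty, Proposition 7 would give $z\in\mathscr A$ near which $\mathscr A$ is thin. Then $\mathscr X$ would be thin near $z$, a contradiction. Thus $\mathscr X$ is thin.

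Since $p\ge2$, the set $\mathscr X$ has $(n-1)$-dimensional Hausdorff measure zero, and so $U\setminus\mathscr X$ is connected. This set is the disjoint union of the open sets $\mathscr W\neq\varnothing$ and $\operatorname{int}\mathscr S$. Hence $\mathscr S=\mathscr X$. □

The derivative $h_z$ inherits an approximate lifting property.

**Proposition 9.** *Let $z\in\mathscr S$ and let $T$ be compact. Let $y:T\to\mathbb R^n$ and $V:T\times[0,1]\to\mathbb R^p\setminus\{0\}$ be continuous, with $V(t,0)=h_z(y(t))$. For small $\delta>0$ there are continuous maps $y_\delta:T\times[0,1]\to\mathbb R^n$, bounded independently of $\delta$, such that*

$$y_\delta(t,0)=y(t),\qquad h(z+\delta y_\delta(t,1))=\delta V(t,1),$$

*and $h_z(y_\delta)\to V$ uniformly as $\delta\downarrow0$.*

*Proof.* By (1), $E_\delta(t):=h(z+\delta y(t))/\delta-h_z(y(t))$ tends to $0$ uniformly. Consider

$$v(t,\theta):=\delta\,[V(t,\theta)+(1-\theta)E_\delta(t)].$$

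A single subdivision satisfies (3) for all small $\delta$, and $\ell=O(\delta)$. Let $X$ be the lift starting from $z+\delta y(t)$, and put $y_\delta:=(X-z)/\delta$. These maps are bounded, so the last assertion follows from (1). □

We can now classify the derivatives at the points of the set $\mathscr S^*$ given by Proposition 7.

**Proposition 10.** *Let $z\in\mathscr S^*$ and $\kappa:=\operatorname{codim}L_z$. Then $h_z$ vanishes exactly on $L_z$. The restriction $\psi_z:S^{\kappa-1}\to S^{p-1}$ of $h_z/\|h_z\|$ to the unit sphere of $L_z^\perp$ is of one of the following types:*

(i) *$\kappa=p$, and $\psi_z$ has nonzero degree, equal to $\pm1$ if $p\ge3$.*

(ii) *$p\in\{3,5,9\}$, $\kappa=2p-2$, and $\psi_z$ has Hopf invariant $\pm1$.*

*Proof.* Clearly $h_z=0$ on $L_z$. Conversely, let $h_z(d)=0$. Then $h(z+td)=o(t)$. Since $\mathscr W$ is dense in $U$, Proposition 5 gives points $z+td+o(t)$ in $\mathscr S$. Proposition 7 then yields $d\in L_z$.

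Put $Y:=\mathbb R^n\setminus L_z$ and $\psi:=h_z/\|h_z\|$ on $Y$. Let $T$ be compact, and let $y:T\to Y$ and $\gamma:T\times[0,1]\to S^k$ be continuous with $\gamma(t,0)=\psi(y(t))$. Proposition 9, with $V(t,\theta)=\|h_z(y(t))\|\gamma(t,\theta)$ and $\delta$ small, extends $y$ to a homotopy in $Y$ such that

$$\psi(y(t,\theta))\ne-\gamma(t,\theta)\qquad\text{for all }t,\theta.\tag{5}$$

Suppose first that $p=2$. If (i) fails, then $\psi$ has a continuous argument on $Y$. The argument is invariant under positive dilations and under translations along $L_z$, so it is bounded. Apply (5) with $T$ a point and $\gamma$ a path winding $J$ times around $S^1$. The argument then changes by more than $2\pi J-\pi$, which is impossible for large $J$.

Suppose now that $p\ge3$, and put $a:=\kappa-1\ge k\ge2$. Let $\Phi$ be the homotopy fiber of $\psi$. It is homotopy equivalent to that of $\psi_z$. Every homology class of $\Phi$ is carried by a compact polyhedron, so (5) and Proposition 6 give

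$$H_j(\Phi;\mathbb Z)=0\qquad\text{for }j\ge n.$$

By (T1), $\mathbb Z[\xi]/(\beta)$ vanishes in all large degrees. Since $\beta$ is homogeneous of positive degree, this forces $\beta=\pm\xi^r$ for some $r\ge1$.

If $r=1$, then $a=k$ and $\psi_z$ has degree $\pm1$. If $r>1$, then $a>k$, and $\psi_z$ has infinite order in $\pi_a(S^k)$ because $\beta$ does. By (T2), $a=2k-1$. By (T1), the Hopf invariant is $\pm1$. By (T3), $k\in\{2,4,8\}$. □

The next two theorems establish (Q1) and (Q2).

**Theorem 11.** *Let B1 and B2 hold and let $p\ge2$. Then $\mathscr F\cap U$ is covered by countably many Lipschitz images of $\mathbb R^{n-p}$, and a relatively open dense subset of it is a Lipschitz manifold. Each component of this manifold has dimension $n-p$ or, only if $p\in\{3,5,9\}$, dimension $n-2p+2$.*

*Proof.* The covering is given by Proposition 8. Let $z\in\mathscr S^*$. By Proposition 7, near $z$ the set $\mathscr S$ lies on a Lipschitz graph over $L_z$. We show that it fills this graph near $z$.

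For $y\in L_z$ with $\|y\|\le\delta$ and unit vectors $e\in L_z^\perp$, (1) gives uniformly

$$h(z+y+\delta e)=\delta h_z(e)+o(\delta).$$

For small $\delta$, the restriction of $h/\|h\|$ to the sphere $\{z+y+\delta e:e\in L_z^\perp,\ \|e\|=1\}$ is therefore homotopic to $\psi_z$. By Proposition 10, $\psi_z$ is not null-homotopic. So $h$ vanishes somewhere in the $\kappa$-dimensional ball bounded by this sphere. Hence $\mathscr S$ is a Lipschitz manifold of dimension $n-\kappa$ near $z$. If $g(z)<0$, the same is true of $\mathscr F$.

It remains to show that such points are dense in $\mathscr F\cap U$. Every $x\in\mathscr F\cap U$ lies in $\mathscr X$. Proposition 5, with $w=(-t\mathbf 1,0)$ and $t\downarrow0$, approximates $x$ by points of $\mathscr S$ where $g<0$. These in turn are approximated by points of $\mathscr S^*$. □

**Theorem 12.** *Let B1 and B2 hold and let $p\ge3$. If $p\notin\{3,5,9\}$ or $n<2p-2$, then (Q2) holds with $C=2K+K(2K\Lambda+\frac14)$.*

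*Proof.* Under these hypotheses every point of $\mathscr S^*$ is of type (i), with degree $\pm1$. Choose $\tau>0$ such that $B(\bar x;C\tau)\subset U$ and

$$\|h(\bar x+d)-h_{\bar x}(d)\|\le\frac{\|d\|}{16K}\qquad\text{for }\|d\|\le2K\tau.\tag{6}$$

We first solve the equations over one sphere. Take $z\in\mathscr S^*$ with $\|z-\bar x\|\le K\tau/2$. Choose a linear isometry $y:\mathbb R^p\to L_z^\perp$ such that $\psi_z\circ y$ has degree $1$. Then $h_z\circ y:S^k\to\mathbb R^p\setminus\{0\}$ is homotopic to the inclusion. For small $\delta<\tau$, Proposition 9 gives a continuous map $x:S^k\to B(z;K\tau/2)$ with $h(x(e))=\delta e$. Lifting the segments from $\delta e$ to $\tau e$, we obtain a continuous map $\sigma_0$ with

$$h(\sigma_0(e))=\tau e,\qquad \|\sigma_0(e)-\bar x\|\le2K\tau\qquad(e\in S^k).$$

We next extend it conically. For $v=te$ with $0<t\le\tau$, put

$$\sigma(v):=\bar x+(t/\tau)(\sigma_0(e)-\bar x).$$

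Using (6) at $\sigma(v)$ and at $\sigma_0(e)$, together with the homogeneity of $h_{\bar x}$, we get

$$\|h(\sigma(v))-v\|\le\|v\|/4.$$

Also $\|\sigma(v)-\bar x\|\le2K\|v\|$, and so $\|g_+(\sigma(v))\|\le2K\Lambda\|v\|$.

Finally we correct the error. The segment from $(g_+(\sigma(v)),h(\sigma(v)))$ to $(0,v)$ has length at most $(2K\Lambda+\frac14)\|v\|$. Along it, the $\mathbb R^p$-component has norm at least $\frac34\|v\|$. One uniform subdivision therefore satisfies (3) for all $v$ in the punctured ball $0<\|v\|\le\tau$. Let $s(v)$ be the endpoint of the lift starting from $\sigma(v)$. Then $s$ is continuous, $s(v)\in\mathscr F(0,v)$, and $\|s(v)-\bar x\|\le C\|v\|$. Setting $s(0):=\bar x$ completes the proof. □

Together with Proposition 2, these theorems give the announced classification.

**Theorem 13.** *Fix $n\ge p\ge1$, and consider all problems with $n$ variables and $p$ equations that satisfy B1 and B2.*

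(i) *Property (Q1) holds for all of them if and only if $p\notin\{1,3,5,9\}$ or $n<2p-2$.*

(ii) *Property (Q2) holds for all of them if and only if $p\notin\{1,2,3,5,9\}$ or $n<2p-2$.*

## 6. Further Results

We now drop B2 and keep B1, with $p\ge2$. Put $\omega:=h/\|h\|:\mathscr W\to S^k$.

**Proposition 14.** *Let $\mathscr B\subset U$ be an open ball centered at $z\in\mathscr X$, and let $N:=\mathscr B\setminus\mathscr S$. Then $N$ contains a compact polyhedron on which $\omega$ is not null-homotopic. Moreover, either $H_{p-1}(N;\mathbb Q)\ne0$, or $p$ is odd and $H_{2p-3}(N;\mathbb Q)\ne0$.*

*Proof.* Let $r$ be the radius of $\mathscr B$. Suppose first that $p=2$ and that $\omega$ has a continuous argument on $N$. Put $\tau:=r/(8K)$. Given an integer $J\ge1$, choose $x\in N\cap B(z;r/4)$ with $\|h(x)\|\le\tau/(2\pi J)$.

Lift two paths starting from $x$. The first is the segment from $h(x)$ to $\tau\omega(x)$. The second runs $J$ times around the circle of radius $\|h(x)\|$ and then follows that segment. Both have length at most $2\tau$. So both lifts lie in $N$ and end in the compact set $\{y\in B(z;r/2):\|h(y)\|=\tau\}$. The arguments at their endpoints differ by $2\pi J$, which is impossible for large $J$. Hence $\omega$ has nonzero winding number on some loop in $N$, and both assertions follow.

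Let now $p\ge3$. By (T1) there is a nonzero class in $H_j(\Omega S^k;\mathbb Q)$ for some $j\ge n$. Represent it by a family of loops $\gamma_t$ parametrized by a compact polyhedron. Choose $x_0\in N$ near $z$, and rotate the loops so that they are based at $o:=\omega(x_0)$.

The paths $\|h(x_0)\|\gamma_t$ satisfy (3) for a subdivision independent of $x_0$, with $\ell=O(\|h(x_0)\|)$. If $x_0$ is close enough to $z$, their lifts from $x_0$ therefore stay in $N$. By Proposition 6, the chosen class vanishes in the homotopy fiber $\Phi$ of $\omega|_N$. Since homology has compact supports, it already vanishes in the homotopy fiber of $\omega|_P$ for some compact polyhedron $P\subset N$ containing $x_0$.

Let $S^k\to S^k_{\mathbb Q}$ be the rationalization [11]. It induces an isomorphism on the rational homology of loop spaces. Suppose that its composition with $\omega|_N$ were null-homotopic. The homotopy fiber of that composition would be a trivial fibration over $N$ with fiber $\Omega S^k_{\mathbb Q}$. Consequently $H_*(\Omega S^k;\mathbb Q)\to H_*(\Phi;\mathbb Q)$ would be injective, which we have just disproved. The same argument applies to $P$, and this proves the first assertion.

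By (T2), the homotopy groups of $S^k_{\mathbb Q}$ are rational vector spaces concentrated in degree $k$ and, for even $k$, in degree $2k-1$. A map from $N$ to $S^k_{\mathbb Q}$ is thus null-homotopic if the rational cohomology of $N$ vanishes in these degrees. The second assertion follows. □

**Theorem 15.** *Let B1 hold and let $p\ge2$. Then:*

(i) *Property (Q3) holds.*

(ii) *Every relative neighborhood of $\bar x$ in $\mathscr F$ has topological dimension at least $n-p$ if $p$ is even or $n<2p-2$. In the remaining cases it has dimension at least $n-2p+2$.*

*Proof.* (i) Let $\rho$ be small and put $r:=(2K+1)\rho$. By Proposition 5 there is $z\in\mathscr X$ with

$$g(z)\le-(\rho+\Lambda r)\mathbf 1,\qquad \|z-\bar x\|\le K\sqrt m\,(\rho+\Lambda r).$$

Thus $B(z;r)\subset B(\bar x;C\rho)\subset U$, with $C$ independent of $\rho$. If $(\tilde g,\tilde h)$ is as in (Q3), then $\tilde g\le0$ on $B(z;r)$.

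Suppose that $\tilde h$ has no zero in $B(z;r)$. Proposition 14 gives a compact polyhedron $P\subset B(z;\rho/\Lambda)\setminus\mathscr S$ on which $\omega$ is not null-homotopic. On $P$ we have $\|h\|\le\rho$. Lifting the segments from $h(x)$ to $2\rho\,\omega(x)$ gives a continuous map $X:P\to B(z;r)$ with $h\circ X=2\rho\,\omega$.

Since $\|\tilde h-h\|\le\rho$, the map $\omega|_P$ is homotopic to $(\tilde h/\|\tilde h\|)\circ X$. The latter factors through a ball and is null-homotopic, a contradiction.

(ii) By Proposition 5, there are points $z\in\mathscr X$ arbitrarily near $\bar x$ with $g(z)<0$. For a small open ball $\mathscr B$ centered at such a point, $\mathscr F\cap\mathscr B=\mathscr S\cap\mathscr B$. Alexander duality [10, Chapter VIII] gives

$$H_j(\mathscr B\setminus\mathscr S;\mathbb Q)\cong\check H_c^{\,n-j-1}(\mathscr F\cap\mathscr B;\mathbb Q)\qquad(j\ge1).$$

The group on the right vanishes in negative degrees and in degrees above the topological dimension. The assertion follows from Proposition 14. □

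**Remark 2.** Property (Q3) holds for all $p\ge2$, including the values for which a continuous implicit function may not exist. It fails for $p=1$, by the first example in Proposition 2. The bounds in Theorem 15(ii) are attained by linear maps when they equal $n-p$, and by the Hopf cones when $p\in\{3,5,9\}$ and $n\ge2p-2$.

**Remark 3.** Theorem 13 is proved only under B2, and we do not know whether its assertion on (Q2) holds for arbitrary Lipschitz maps. Nor do we know whether, without B2, the topological dimension can be less than $n-p$ for odd $p\notin\{1,3,5,9\}$.
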